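\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{D-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eX}{\epsilon_{\mathcal{X}}}
\newcommand{\eO}{\epsilon_{\mathcal{O}}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Dual Principal Component Pursuit without Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Principal Component Pursuit (DPCP) looks for a normal vector to an unknown subspace by minimizing an $\ell_1$ objective on the unit sphere. The main theorem of Tsakiris and Vidal says that every global minimizer is such a normal, provided that the inliers and outliers are well distributed. Its proof, like the shorter analysis found later by Zhu et al., first locates the critical points of this non-smooth problem. We give a proof of a few lines that differentiates one function along one line segment. It needs no optimality conditions and no general position. Of the three original inequalities in the hypothesis it keeps only the first, with the constant $2$ lowered to $\sqrt2$, which we show is best possible. We also give a short proof of the companion theorem on the recursion of linear programs, with an explicit bound on the number of steps needed to reach a normal vector.
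\end{abstract}

\section{Introduction}

Principal Component Analysis fits a subspace to data by least squares, and a few outliers can move the fitted subspace far from the true one. Many robust alternatives have been proposed; see the survey of \citet{LM18}. Among them, \emph{Dual Principal Component Pursuit} (DPCP), due to \citet{TV18}, is aimed at subspaces $\cS\subset\R^D$ of small codimension. It seeks a unit vector orthogonal to $\cS$ by minimizing the sum of the absolute inner products with the data points.

The method rests on Theorem 11 of \citet{TV18}: if the data are uniform enough, then all global minimizers of this non-convex problem are orthogonal to $\cS$, even when outliers far outnumber inliers. Their Theorem 12 adds that a suitably initialized recursion of linear programs reaches a normal vector in finitely many steps.

In this paper we prove the first theorem by a direct comparison. Take any unit vector $b$ and move it to a nearest unit vector $n\in\cS^\perp$. The inlier part of the objective drops to zero, and the drop is at least proportional to $\|b-n\|_2$. The outlier part rises by at most a small multiple of $\|b-n\|_2$, because the uniformity parameter of Tsakiris and Vidal is a Lipschitz constant for it on the sphere. So $n$ is better than $b$. The complete argument is in \S\ref{sec:proof-global}, and it uses only the definitions and the Cauchy--Schwarz bound of \S\ref{sec:uniformity}. The other results are supplements: they show that the constant obtained is optimal, recover the later theorem of \citet{Zhu18b}, and treat the recursion. No proof below relies on a result from the DPCP literature.

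\paragraph{Notation}
We write $\Sp$ for the unit sphere in $\R^D$, $\pi_{\cS}$ for the orthogonal projection onto $\cS$, and $\hat b=b/\|b\|_2$ for $b\ne0$. The principal angle of $b\neq0$ from $\cS$ is the $\phi\in[0,\pi/2]$ with $\cos\phi=\|\pi_{\cS}(\hat b)\|_2$. The function $\Sign$ acts entrywise, with $\Sign(0)=0$.

\section{Prior Art}\label{sec:prior}

We recall the existing arguments and the sources of the ideas that we reuse. Here $N$ and $M$ are the numbers of inliers and outliers.

\paragraph{The original proof}
\citet{TV18} start from the Lagrange condition at a minimizer that is not normal to $\cS$. General position and a result of \citet{SW87} determine how many data points are orthogonal to this minimizer. The subgradients contributed by those points are bounded by circumradii of polytopes. A projection onto a plane then gives a quadratic inequality for the angle from $\cS$, and a comparison of objective values gives a second one for $M/N$.

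\paragraph{The improved analysis}
The simplest earlier proof that we know of a result of this strength is that of \citet{Zhu18a,Zhu18b}, who use different parameters. It has four steps. They write down the Riemannian first-order condition. They bound the undetermined subgradients by general position, which puts a term $D/M$ in the hypothesis. They test the condition against a tangent vector, to show that non-normal critical points lie near $\cS$. Finally they exclude those points by their objective values. Extensions to noisy data and to several normals at once are given by \citet{Ding19,Ding21}. Our proof does without the first three steps, and it also gives their theorem without the term $D/M$ (Proposition \ref{prp:zhu}).

\paragraph{Direct comparisons}
\citet{Li21} compare an arbitrary point with the set of normals to prove linear growth of a matrix version of the DPCP objective. They pay for the outliers by the maximum of the outlier term, so their condition caps $M/N$ however uniform the data are. \citet{LZ14} differentiate such objectives along geodesics issuing from the true subspace. Closest to our argument, \citet[Appendix D.3.1]{MZL19} bound a difference of outlier energies by the length of a geodesic times the supremum of the gradient, within a local convergence analysis. The mean value estimate is thus not new. Our observation is that it can be applied on the whole sphere, and that it then proves the global theorem by itself.

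\paragraph{The recursion}
The recursion of linear programs is due to \citet{SW87}, who proved that it terminates at a critical point. In the form used by \citet{TV18}, that proof selects a vertex solution of each program and combines monotonicity with the finiteness of the set of vertices. We borrow this pigeonhole idea and apply it to sign patterns. \citet{Zhu18b} give conditions under which one linear program is enough.

\section{Problem Formulation}

We fix the data model (\S\ref{sec:model}), the uniformity parameters (\S\ref{sec:uniformity}) and the statements to be proved (\S\ref{sec:original}), all of which come from \citet{TV18}.

\subsection{Data model}\label{sec:model}

Let $\cS\subset\R^D$ be a subspace of dimension $1\le d\le D-1$. The inliers $\X=[x_1,\dots,x_N]$ lie in $\cS\cap\Sp$ and the outliers $\cO=[o_1,\dots,o_M]$ lie in $\Sp$, where $M,N\ge1$. The matrix $\tX$ lists all these points in an unknown order. The DPCP problem is
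\begin{equation}\label{eq:dpcp}
\min_{b\in\Sp}\ \J(b),\qquad \J(b):=\|\tX^\top b\|_1=\|\X^\top b\|_1+\|\cO^\top b\|_1,
\end{equation}
and the associated recursion of linear programs, started at $n_0\ne0$, is
\begin{equation}\label{eq:rec}
n_{k+1}\in\argmin_{b^\top\hat n_k=1}\J(b).
\end{equation}
Tsakiris and Vidal also assume that the points are in general position, with $N\ge d+1$ and $M\ge D-d$. This implies that $\Span(\X)=\cS$ and that $\tX$ has rank $D$. We use only the rank condition, and only in the last assertion of Theorem \ref{thm:rec}.

\subsection{Uniformity parameters}\label{sec:uniformity}

Let $c_D>0$ be the mean of $|z_1|$ for $z$ uniform on $\Sp$, and define $c_d$ in the same way in dimension $d$. For $b\neq0$, the \emph{average outlier} and \emph{average inlier}
\[
o_b:=\frac1M\sum_{j=1}^M\Sign(o_j^\top b)\,o_j,\qquad
x_b:=\frac1N\sum_{j=1}^N\Sign(x_j^\top b)\,x_j
\]
depend only on $\hat b$. The uniformity of the data is measured by
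\begin{equation}\label{eq:eps}
\eO:=\sup_{b\in\Sp}\|o_b-c_Db\|_2,\qquad
\eX:=\sup_{v\in\cS\cap\Sp}\|x_v-c_dv\|_2 .
\end{equation}

A unit vector $b$ at principal angle $\phi$ from $\cS$ can be written as
\begin{equation}\label{eq:split}
b=\cos(\phi)\,v+\sin(\phi)\,n,\qquad v\in\cS\cap\Sp,\quad n\in\cS^\perp\cap\Sp,
\end{equation}
where $v$ or $n$ is arbitrary if its coefficient vanishes. Then $\|\X^\top b\|_1=N\cos(\phi)\,v^\top x_v$ and $\|\cO^\top b\|_1=Mb^\top o_b$. Hence, by \eqref{eq:eps} and Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
N(c_d-\eX)\cos\phi\le\|\X^\top b\|_1\le N(c_d+\eX)\cos\phi,\qquad
\|\cO^\top b\|_1\le M(c_D+\eO).
\end{equation}
These bounds also appear in Lemma 13 of \citet{TV18}.

\subsection{The theorems of Tsakiris and Vidal}\label{sec:original}

Their Theorem 11 states that all global solutions of \eqref{eq:dpcp} are orthogonal to $\cS$ if
\begin{equation}\label{eq:tv1}
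\frac MN<\frac1{2\eO}\min\Big\{c_d-\eX,\ 2\Big(c_d-\eX-\frac{\mathcal R}{N}\Big),\ \Gamma\Big\}.
\end{equation}
Here $\mathcal R\ge0$ is a maximum of sums of circumradii of polytopes built from the data, and $\Gamma$ is an explicit function of $c_d$, $\eX$ and $\mathcal R/N$. We will need nothing more about either.

Their Theorem 12 assumes \eqref{eq:tv1}, and also that the principal angle $\phi_0$ of $n_0$ from $\cS$ satisfies
\begin{equation}\label{eq:tv2}
\cos\phi_0<\frac{c_d-\eX}{2c_d(c_d+\eX)}\Big[-Q+\sqrt{Q^2+4c_d(c_d-Q)}\Big]-\frac{2\eO}{c_d+\eX}\frac MN,
\end{equation}
where $Q:=\mathcal R/N+\eO M/N+\eX$. It concludes that \eqref{eq:rec} converges in finitely many steps to a unit vector orthogonal to $\cS$.

\section{Dual Principal Component Pursuit Theory}

We state our results on problem \eqref{eq:dpcp} in \S\ref{sec:global} and on recursion \eqref{eq:rec} in \S\ref{sec:conv}. The proofs follow in \S\ref{sec:proofs}.

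\subsection{Conditions for global optimality}\label{sec:global}

Our main result, proved in \S\ref{sec:proof-global}, bounds the gain from replacing a unit vector by a nearest unit normal.

\begin{thm}\label{thm:global}
For every $b\in\Sp$, with $\phi$ and $n$ as in \eqref{eq:split},
\begin{equation}\label{eq:growth}
\J(b)-\J(n)\ge\big[N(c_d-\eX)-\sqrt2\,M\eO\big]\cos\phi .
\end{equation}
In particular, all global solutions of \eqref{eq:dpcp} are orthogonal to $\cS$ if
\begin{equation}\label{eq:cond}
\sqrt2\,M\eO<N(c_d-\eX).
\end{equation}
\end{thm}

The first entry of the minimum in \eqref{eq:tv1} already gives $2M\eO<N(c_d-\eX)$, and hence \eqref{eq:cond}. So Theorem \ref{thm:global} contains Theorem 11 of \citet{TV18}, and shows that the conditions involving $\mathcal R$ and $\Gamma$ can be deleted. No smaller constant is valid for all $d$ and $D$ (see \S\ref{sec:proof-sharp}).

\begin{prp}\label{prp:sharp}
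For every $0<\kappa<\sqrt2$ there is a dataset in general position, with $D=2$ and $d=1$, for which $\kappa M\eO<N(c_d-\eX)$ and no global solution of \eqref{eq:dpcp} is orthogonal to $\cS$.
\end{prp}

The method is not tied to the parameters \eqref{eq:eps}. Following \citet{Zhu18b}, let
\[
\eta:=\sup_{b\in\Sp}\|(I-bb^\top)o_b\|_2,\qquad
c_{\X,\min}:=\frac1N\min_{v\in\cS\cap\Sp}\|\X^\top v\|_1,
\]
and let $\Delta$ be the maximum minus the minimum of $\|\cO^\top b\|_1/M$ on $\Sp$. Their Theorem 1 is the next statement with $\eta+D/M$ in place of $\eta$, for data in general position (see \S\ref{sec:proof-zhu} for the proof).

\begin{prp}\label{prp:zhu}
If $M\sqrt{\eta^2+\Delta^2}<Nc_{\X,\min}$, then all global solutions of \eqref{eq:dpcp} are orthogonal to $\cS$.
\end{prp}

\subsection{Conditions for convergence of the recursion}\label{sec:conv}

Let $\phi_k$ be the principal angle of $n_k$ from $\cS$. The next theorem, proved in \S\ref{sec:proof-rec}, says that each linear program lowers $\cos\phi_k$ by at least a fixed amount until it reaches zero.

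\begin{thm}\label{thm:rec}
Suppose that
\[
\delta:=N(c_d-\eX)-2M\eO-N(c_d+\eX)\cos\phi_0>0 .
\]
Then, whichever minimizers are chosen in \eqref{eq:rec},
\begin{equation}\label{eq:progress}
\cos\phi_{k+1}\le\max\Big\{0,\ \cos\phi_k-\frac{\delta}{Mc_D}\Big\}\qquad\text{for all }k\ge0 .
\end{equation}
Hence $n_k\perp\cS$ for all $k\ge Mc_D\cos(\phi_0)/\delta$. If $\tX$ has rank $D$, then from some index on all $n_k$ equal the same unit vector of $\cS^\perp$.
\end{thm}

This contains Theorem 12 of \citet{TV18}. Indeed, \eqref{eq:tv1} gives $c_d>\eX$ and $0\le Q<c_d$. The radicand in \eqref{eq:tv2} equals $(2c_d-Q)^2$, so \eqref{eq:tv2} reads
\[
N(c_d+\eX)\cos\phi_0<N(c_d-\eX)(1-Q/c_d)-2M\eO,
\]
which implies $\delta>0$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:proof-global}

The segment $b_t:=n+t(b-n)$, $0\le t\le1$, avoids the origin because $b\ne-n$. Put
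\[
E(t):=\|\cO^\top b_t\|_1-Mc_D\|b_t\|_2 .
\]
Each $o_j^\top b_t$ is affine in $t$, so it vanishes either identically or at most once. Thus $E$ is continuous, and for all but finitely many $t$ it is differentiable with
\[
E'(t)=M(b-n)^\top\big(o_{b_t}-c_D\hat b_t\big)\ge-M\eO\|b-n\|_2,
\]
by \eqref{eq:eps}. Moreover $\|b-n\|_2^2=2(1-\sin\phi)\le2\cos^2\phi$. Since $\|b\|_2=\|n\|_2$, integration gives
\[
\|\cO^\top b\|_1-\|\cO^\top n\|_1=E(1)-E(0)\ge-\sqrt2\,M\eO\cos\phi .
\]
Adding $\|\X^\top b\|_1\ge N(c_d-\eX)\cos\phi$ and using $\X^\top n=0$, we obtain \eqref{eq:growth}. Under \eqref{eq:cond} it follows that $\J(b)>\J(n)$ whenever $b\not\perp\cS$. \qed

\paragraph{A geometric view}
The function $E$ compares the outlier term with $Mc_D\|b\|_2$, its value for perfectly uniform outliers. The earlier proofs examine the objective at a minimizer. That point sits at a corner where $D-1$ of the absolute values are non-differentiable, which is why general position and the terms $\mathcal R$ and $D/M$ appear. A segment meets only finitely many kinks, and they contribute nothing to the integral.

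\subsection{Proof of Proposition \ref{prp:sharp}}\label{sec:proof-sharp}

Let $e_1,e_2$ be the standard basis of $\R^2$ and $z(s):=(\cos s,\sin s)^\top$. Take a large odd integer $K$ and put $M=K^2$. For a unit vector $b$, the function $f(s):=\Sign(b^\top z(s))z(s)$ has period $\pi$, mean $(2/\pi)b=c_2b$, and total variation $\pi+2$ over a period. The value $f(\pi j/M)$ differs from the mean of $f$ on $[\pi j/M,\pi(j+1)/M]$ by at most the variation on that interval. Therefore
\begin{equation}\label{eq:riemann}
\Big\|\sum_{j=0}^{M-1}f(\pi j/M)-Mc_2b\Big\|_2\le\pi+2 .
\end{equation}

To obtain the outliers, start from the points $z(\pi j/M)$, $0\le j<M$, and rotate by $-\pi/2$ a set of $K$ of them nearest to $e_2$. Each of these $K$ points is within $\pi/K$ of $e_2$ before the rotation, and within $\pi/K$ of $e_1$ after it. The rotation thus changes the sum in \eqref{eq:riemann} by $\alpha e_1-\beta e_2$ with $|\alpha|,|\beta|\le K$, up to an error of norm at most $2\pi$. It also changes $\|\cO^\top e_1\|_1$ by $K$ and $\|\cO^\top e_2\|_1$ by $-K$, each up to an error of at most $2\pi$. Before the rotation both were within $\pi+2$ of $Mc_2$, by \eqref{eq:riemann}. As $3\pi+2<12$, we get
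\[
M\eO\le\sqrt2K+12,\qquad
\|\cO^\top e_1\|_1\ge Mc_2+K-12,\qquad
\|\cO^\top e_2\|_1\le Mc_2-K+12 .
\]

Let $\cS=\Span(e_2)$ and take $N=2K-25$ inliers from $\{\pm e_2\}$, so that $c_d=1$ and $\eX=0$. Then $\J(e_2)\le Mc_2+K-13<\J(\pm e_1)$, so neither unit normal is a global solution. On the other hand $\kappa M\eO<N$ for large $K$, since $\kappa\sqrt2<2$.

Finally, $M$ is odd, so the angles of the rotated points and of $e_2$ are odd multiples of $\pi/(2M)$, while the remaining angles are even multiples. The rotated points are distinct and close to $e_1$. Hence no outlier is parallel to another outlier or to $e_2$, which is general position when $D=2$ and $d=1$. \qed

\subsection{Proof of Proposition \ref{prp:zhu}}\label{sec:proof-zhu}

We replace the segment of \S\ref{sec:proof-global} by the arc $u_t:=\cos(t)v+\sin(t)n$, $\phi\le t\le\pi/2$, which runs from $b$ to $n$. Again each $o_j^\top u_t$ vanishes identically or at most once. The velocity $\dot u_t$ is a unit vector orthogonal to $u_t$, so for all but finitely many $t$,
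\[
\frac{d}{dt}\|\cO^\top u_t\|_1=M\dot u_t^\top o_{u_t}\le M\eta .
\]
Hence $\rho:=(\|\cO^\top n\|_1-\|\cO^\top b\|_1)/M$ is at most $\eta(\pi/2-\phi)$. Since $\theta\cos\theta\le\sin\theta$ on $[0,\pi/2]$, this gives $\rho\sin\phi\le\eta\cos\phi$. Also $\rho\le\Delta$ by definition, and so
\[
\rho=\rho\sin^2\phi+\rho\cos^2\phi\le(\eta\sin\phi+\Delta\cos\phi)\cos\phi\le\sqrt{\eta^2+\Delta^2}\,\cos\phi .
\]
Therefore $\J(b)-\J(n)\ge\big[Nc_{\X,\min}-M\sqrt{\eta^2+\Delta^2}\big]\cos\phi$, which is positive unless $b\perp\cS$. \qed

\subsection{Proof of Theorem \ref{thm:rec}}\label{sec:proof-rec}

The vector $\hat n_k$ is feasible in \eqref{eq:rec}, and the constraint forces $\|n_{k+1}\|_2\ge1$. Thus
\begin{equation}\label{eq:chain}
\J(\hat n_0)\ge\J(n_1)\ge\J(\hat n_1)\ge\J(n_2)\ge\cdots .
\end{equation}
We also have $\J(u)\ge\J(n_{k+1})\,\hat n_k^\top u$ for every $u\in\R^D$. This is trivial if $\hat n_k^\top u\le0$, and otherwise it holds because $u/(\hat n_k^\top u)$ is feasible. Taking $u=n_{k+1}-tw$ gives
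\begin{equation}\label{eq:test}
\J(n_{k+1})-\J(n_{k+1}-tw)\le t\,\J(n_{k+1})\,\hat n_k^\top w\qquad(w\in\R^D,\ t>0).
\end{equation}
The theorem follows from two choices of $w$.

\paragraph{Progress}
Inequality \eqref{eq:progress} is clear if $n_{k+1}\perp\cS$. Otherwise write $\pi_{\cS}(n_{k+1})=sv$ with $s>0$ and $\|v\|_2=1$, and let $u=n_{k+1}-tv$ with $0<t<s$. Then
\begin{align*}
\|\X^\top n_{k+1}\|_1-\|\X^\top u\|_1&=t\|\X^\top v\|_1\ge tN(c_d-\eX),\\
\|\cO^\top n_{k+1}\|_1-\|\cO^\top u\|_1&\ge Mn_{k+1}^\top o_u-Mu^\top o_u=tMv^\top o_u\ge tM(c_Dv^\top\hat u-\eO).
\end{align*}
Insert the sum into \eqref{eq:test} with $w=v$, divide by $t$, and let $t\to0$. Since $v^\top\hat u\to\cos\phi_{k+1}$ and $\hat n_k^\top v\le\cos\phi_k$, we obtain from \eqref{eq:chain} and then \eqref{eq:cs} that
\begin{align*}
N(c_d-\eX)-M\eO+Mc_D\cos\phi_{k+1}&\le\J(\hat n_0)\cos\phi_k\\
&\le Mc_D\cos\phi_k+M\eO+N(c_d+\eX)\cos\phi_0 .
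\end{align*}
That is, $Mc_D\cos\phi_{k+1}\le Mc_D\cos\phi_k-\delta$. This proves \eqref{eq:progress}, and the bound on $k$ follows by induction.

\paragraph{Termination}
Some sign pattern $\Sign(\tX^\top n_j)$ is shared by infinitely many iterates. If $n_{k+1}$ is one of them, then $\J(n_{k+1}-t\hat n_j)=\J(n_{k+1})-t\J(\hat n_j)$ for small $t>0$. So \eqref{eq:test} with $w=\hat n_j$ gives $\J(\hat n_j)\le\J(n_{k+1})$. As $k$ can be arbitrarily large, the chain \eqref{eq:chain} is constant from $\J(\hat n_j)$ onward. Its value is positive because $\tX$ has rank $D$. Hence $\|n_{k+1}\|_2=1$ for all $k\ge j$, and $n_{k+1}^\top\hat n_k=1$ then forces $n_{k+1}=\hat n_k$. The sequence is therefore eventually equal to $\hat n_j$, which lies in $\cS^\perp$ by \eqref{eq:progress}. \qed

\section{Conclusions}

The global optimality theorem for DPCP follows from one fact: on the sphere, the outlier term is Lipschitz with constant $M\eO$. Using this fact directly removes the analysis of critical points, together with general position and the circumradii, and it gives the optimal constant $\sqrt2$. Perturbing each iterate toward $\cS^\perp$ likewise proves the convergence theorem, and bounds the number of linear programs needed to reach a normal vector.

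\end{document}
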